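# The Price of a Shared Same-Spectrum Geometry in In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian regression with one label, a metric with the true spectrum can imitate any posterior average of such metrics, because its prediction actions fill a ball. We ask what the same-spectrum restriction costs when one metric, chosen before the labels are read, must serve $n$ labels and $T$ queries in dimension $d$. Put $k=\min(n,d-n,T)$. For an arbitrary known spectrum, the ball becomes a body cut out by Horn's inequalities. Once $d$ inputs are observed, the cost is zero exactly when both extreme eigenvalues have multiplicity at least $k$. Beyond this threshold we find two very different behaviours in the number $m$ of unlabelled references. For a rank-$r$ spike, the cost is asymptotic to an explicit constant times $m^{-3}$, and it is of second order in weak contrast. For every simple spectrum, it is positive but exponentially small, although the action body is not convex. The explanation is a matrix inequality: Dyson's eigenvalue repulsion strictly relaxes every Horn inequality that is attained. To first order, posterior averaging moves the eigenvalues in exactly the opposite direction.

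**Keywords:** Bayesian prediction, unknown geometry, prediction actions, Horn inequalities, eigenvalue repulsion

**MSC 2020:** 62C10; 62H25; 15A42.

## 1 Introduction

When the spectrum of a covariance is known and its orientation is not, it is natural to predict with a metric having that spectrum. The Bayesian answer averages over orientations, and the average has a different spectrum. Does insisting on the true spectrum lose anything?

Li and Li (2026) showed that it does not, for one label and a spiked covariance. Their Theorem 4 identifies the actions of same-spectrum metrics with a Euclidean ball. Their Theorem 6 deduces that such a metric attains the best risk among all predictors linear in the label. In practice, however, a metric is chosen once and then applied to several labels and a batch of queries. Its action is then a matrix, and the set of possible actions need not be convex. We study the resulting excess risk, denoted $H_m$.

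**An exact threshold.** For every spectrum we describe the possible actions (Theorem 2) and determine when $H_m=0$ (Theorem 3). For a rank-$r$ spike the condition is $\min(n,d-n,T)\le\min(r,d-r)$. For a simple spectrum, it already fails with two labels and two queries in dimension four.

**Exponential recovery without convexity.** The main result is that the one-label conclusion almost survives for simple spectra, for a reason unrelated to convexity. With probability at least $1-e^{-cm}$, a single same-spectrum metric reproduces the optimal label-linear predictor exactly, and $H_m=e^{-\Theta(m)}$ (Theorem 6). The proof rests on a sign condition that holds at every attained Horn inequality (Theorem 5).

**A polynomial price for spikes.** Repeated eigenvalues can defeat this mechanism. In the spiked model we compute $\lim m^3H_m$ (Theorem 7). Under weak identification, $H_m$ is of second order in the spike strength (Theorem 8), whereas the one-label timing cost of Li and Li is of fourth order.

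**Relation to earlier work.** Extremal bounds for the action are classical in the theory of least-squares efficiency (Bloomfield and Watson 1975; Rao 2007). Drury (2002) studied the canonical correlations of a matrix with given eigenvalues, an equivalent problem after a change of subspace. Li and Poon (2004) and Fomin et al. (2005) characterized off-diagonal blocks by Horn's inequalities. Theorem 2 is a form of these results, and we prove it because we need it over the reals and for compressions. The expansion in Lemma 4 follows Anderson (1965). The repulsion term is that of Dyson (1962), in the multiplicative form of Norris, Rogers and Williams (1986). Variational analysis of extremal configurations goes back to Horn (1962); see also Knutson (2000). To our knowledge, Theorem 5 and the risk results are new.

Section 2 defines the cost. Sections 3–5 state the results, and Sections 6–7 discuss their meaning and scope. The longer proofs are in the appendices.

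## 2 Problem setup

Fix $1\le n<d$, $T\ge1$, $m\ge0$, and numbers $a_1\ge\dots\ge a_d>0$, not all equal. Put $\ell_i=\log a_i$. Let $\mathcal O$ be the set of real symmetric matrices with eigenvalues $a_i$, and let the precision $A$ be Haar distributed on $\mathcal O$.

Given $A$, the columns of the context $X\in\mathbb R^{d\times n}$, the queries $q\in\mathbb R^{d\times T}$ and the references $Z\in\mathbb R^{d\times m}$ are independent $N(0,A^{-1})$. Independently, $w\sim N(0,A/d)$. The labels are $y=X^\top w$, and a predictor $f$ has risk
$$R(f)=T^{-1}\,\mathbb E\|f-q^\top w\|^2 .$$
The model of Li and Li (2026) is the case $n=T=1$ and $A^{-1}=I+\lambda\Pi$, with $\Pi$ a rank-$r$ projector.

Write $W=(X,q,Z)$ and $O=(W,y)$, and let $\bar g=\mathbb E[q^\top w\mid O]$. Let $\nu=m+n+T$, and let $S$ be the scatter matrix of all $\nu$ inputs. The posterior of $A$ given $W$ has density proportional to $e^{-\operatorname{tr}(SA)/2}$. Its mean is denoted $M=M(S)$, and satisfies $M(S+cI)=M(S)$.

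A metric $Q\succ0$ predicts $g_Q=q^\top QX(X^\top QX)^{-1}y$. Write vectors and matrices in blocks along $E\oplus E^\perp$, where $E$ is the column space of $X$. The labels determine $w_1$, and
$$g_Q=q_1^\top w_1+q_2^\top B_Qw_1,\qquad B_Q=Q_{21}Q_{11}^{-1}.$$
We call $B_Q$ the *action* of $Q$. The object of study is
$$H_m=\inf_{Q(W)\in\mathcal O}R(g_Q)-R(g_M).$$

**Proposition 1 (Risk of a shared metric).** *The predictor $g_M$ is optimal among all predictors linear in $y$ with coefficients depending on $W$. Moreover $H_m=\mathbb E\,h(W)$, where*
$$h(W)=\frac1{dT}\min_{Q\in\mathcal O}\big\|q_2^\top(B_Q-B_M)M_{11}^{1/2}\big\|_F^2. \tag{1}$$

*Proof.* Since $\mathbb E[ww^\top\mid W]=M/d$, the residual $w_2-B_Mw_1$ is conditionally uncorrelated with $w_1$. Orthogonality gives the optimality of $g_M$ and the quadratic expression in (1). The orbit is compact and that expression is continuous, so a measurable minimizer exists. ∎

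Let $V\subset E^\perp$ be the column space of $q_2$, and let $P_V$ be the orthogonal projector onto it. Only the map $C_Q=P_VB_Q:E\to V$ enters (1). Almost surely it has
$$k=\min(n,d-n,T)$$
singular values. Note that $k\le d/2$.

### 2.1 The action body

For a matrix $C$ with decreasing singular values $\sigma_i$, put $\gamma_i(C)=2\operatorname{arsinh}\sigma_i$.

Let $\mathcal P_k(\ell)$ be the set of vectors $\gamma_1\ge\dots\ge\gamma_k\ge0$ for which there exist real symmetric $k\times k$ matrices with
$$\Gamma\preceq U_+-U_- ,$$
where $\Gamma$, $U_+$ and $U_-$ have eigenvalues $\gamma$, $(\ell_1,\dots,\ell_k)$ and $(\ell_{d-k+1},\dots,\ell_d)$ respectively.

This set is compact and closed under decreasing coordinates, within the ordered nonnegative vectors. Put $\tau_i=\ell_i-\ell_{d+1-i}$. Directly from the definition,
$$\tau\in\mathcal P_k(\ell),\qquad \gamma_1\le\tau_1\quad\text{and}\quad\sum_i\gamma_i\le\sum_{i\le k}\tau_i\quad\text{on }\mathcal P_k(\ell). \tag{2}$$

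We use two published results.

**(H1)** (Friedland 2000; Fulton 2000.) There is a finite list, independent of $\ell$, of triples $(\mathsf I,\mathsf J,\mathsf K)$ of nonempty subsets of $\{1,\dots,k\}$ of equal size, with the following property. An ordered nonnegative vector $\gamma$ belongs to $\mathcal P_k(\ell)$ if and only if, for each triple,
$$\sum_{i\in\mathsf K}\gamma_i\le\sum_{i\in\mathsf I}\ell_i-\sum_{j\in\mathsf J}\ell_{d+1-j}. \tag{3}$$
These are Horn's inequalities, including the trace inequality.

**(H2)** (Klyachko 2000; Alekseev, Meinrenken and Woodward 2001.) Let $u,v,z\in\mathbb R^p$. There are Hermitian matrices with eigenvalues $u$ and $v$ whose sum has eigenvalues $z$ if and only if there are matrices with singular values $e^u$ and $e^v$ whose product has singular values $e^z$. In both statements, complex and real matrices give the same triples.

**Theorem 2 (The action body).** *For every spectrum, every $E$ of dimension $n$, and every $V\subset E^\perp$ with $\min(n,\dim V)=k$,*
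$$\{C_Q:Q\in\mathcal O\}=\{C:E\to V\ :\ \gamma(C)\in\mathcal P_k(\ell)\}.$$

For $k=1$ this is the ball of radius
$$t_*=\sinh(\tau_1/2)=\frac{a_1-a_d}{2\sqrt{a_1a_d}},$$
which recovers the ball of Li and Li. Appendix A gives the proof.

## 3 The finite-sample threshold

**Theorem 3 (When a shared metric is free).** *Consider the condition*
$$a_1=a_k\quad\text{and}\quad a_{d-k+1}=a_d. \tag{4}$$

1. *If (4) holds, the action body is the operator-norm ball of radius $t_*$, and $H_m=0$ for every $m$.*
2. *If (4) fails, the action body is not convex, and $H_m>0$ whenever $\nu\ge d$. Moreover $H_m\ge e^{-Cm}$ for some $C$ and all large $m$.*
3. *In either case, a metric that may read the labels attains the Bayes risk: $\inf_{Q(O)\in\mathcal O}R(g_Q)=R(\bar g)$.*

Li and Li's Theorem 6 contains two attainment identities. The label-adaptive identity thus extends without restriction, while the label-blind identity stops at (4). The proof is in Appendix B.

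## 4 Large-reference asymptotics

In this section $d,n,T$ and the spectrum are fixed, and constants may depend on them.

### 4.1 Simple spectra

The first step is to locate the eigenvalues of the posterior mean.

**Lemma 4 (Posterior drift).** *There is $\eta>0$ with the following property. If $S=\nu\operatorname{diag}(s)$ and $\max_i|s_i-1/a_i|\le\eta$, then $M$ is diagonal and, uniformly in $s$,*
$$M_{ii}=a_i-\frac1\nu\sum_{j:\,a_j\ne a_i}\frac1{s_j-s_i}+O(\nu^{-2}). \tag{5}$$

For a simple eigenvalue $a_i$, define the repulsion
$$b_i=\sum_{j\ne i}\coth\frac{\ell_i-\ell_j}{2}.$$
At $s=1/a$, equation (5) reads
$$\log M_{ii}=\ell_i-\frac{b_i-(d-1)}{2\nu}+O(\nu^{-2}).$$
Up to a common shift, posterior averaging therefore runs Dyson's repulsion backwards. Individual eigenvalues can move either way, and so can the right side of (3). The next theorem shows that the direction is determined for every inequality that matters.

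**Theorem 5 (Repulsion relaxes attained Horn inequalities).** *Suppose the $k$ largest and the $k$ smallest eigenvalues are simple. If (3) holds with equality at some point of $\mathcal P_k(\ell)$, then*
$$\sum_{i\in\mathsf I}b_i-\sum_{j\in\mathsf J}b_{d+1-j}>0. \tag{6}$$

The attainment hypothesis is necessary. For $k=2$, consider the inequality $\gamma_2\le\ell_2-\ell_d$, and put $g=\ell_1-\ell_2$ and $g'=\ell_{d-1}-\ell_d$. The inequality is attained exactly when $g\ge g'$. The left side of (6) is then $\coth(g'/2)-\coth(g/2)$ plus positive terms. If instead $g\downarrow0$ with the other gaps fixed, it tends to $-\infty$.

**Theorem 6 (Exponentially small price).** *Let $k\ge2$, and suppose the $k$ largest and the $k$ smallest eigenvalues are simple. There are $c,C>0$ such that, for all large $m$,*
$$e^{-Cm}\le H_m\le e^{-cm}.$$
*With probability at least $1-e^{-cm}$, some $Q(W)\in\mathcal O$ satisfies $g_Q=g_M$ at all $T$ queries and for every label vector.*

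The spectrum of $M$ differs from the true spectrum at order $1/m$. The theorem says that, with overwhelming probability, the action body of $M$ nevertheless lies entirely inside that of $\mathcal O$. Appendix C proves Lemma 4 and Theorems 5 and 6.

### 4.2 The spiked model

Let $A^{-1}=I+\lambda\Pi$, where $\Pi$ has rank $r$. Put $\alpha=\lambda/(1+\lambda)$ and $\kappa=\min(r,d-r)$. Condition (4) becomes $k\le\kappa$.

If $k>\kappa$, one of $U_\pm$ is scalar, and $U_+-U_-$ has $\kappa$ eigenvalues equal to $\tau_1$ and the rest zero. The action body is then
$$\{C:\operatorname{rank}C\le\kappa,\ \|C\|_{\rm op}\le t_*\},\qquad t_*=\frac{\alpha}{2\sqrt{1-\alpha}}. \tag{7}$$

**Theorem 7 (Sharp constant for a spike).** *If $k>\kappa$, then*
$$\lim_{m\to\infty}m^3H_m=\frac{\kappa^2\,(n-\kappa)(d-n-\kappa)(T-\kappa)}{dT}\,\Big(\frac{s_*}{\lambda}\Big)^4,$$
*where $s_*=1$ if $r<d/2$, and $s_*=1+\lambda$ if $r>d/2$.*

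Each of the three threshold conditions contributes one factor. The exponent is three because the $1/m$ drift in (5) preserves the two eigenvalue clusters, which split only at order $m^{-3/2}$.

## 5 Weak identification

Remain in the spiked model. Let $Y=\sqrt\rho\,\Pi+G$, where $G$ is symmetric Gaussian with independent upper-triangular entries, of variance two on the diagonal and one off it. Put $M_\rho=\mathbb E[\Pi\mid Y]$. This is the limiting experiment of Li and Li's Theorem 9.

**Theorem 8 (A second-order cost).** *Let $k>\kappa$, $\lambda\downarrow0$ and $m\lambda^2\to\rho\in(0,\infty)$. Then*
$$\frac{H_m}{\lambda^2}\longrightarrow\frac1{dT}\,\mathbb E\min_{\substack{\operatorname{rank}C\le\kappa\\ \|C\|_{\rm op}\le1/2}}\big\|\zeta^\top\{(M_\rho)_{21}-C\}\big\|_F^2>0.$$
*Here the blocks refer to any fixed $n$-dimensional subspace, and $\zeta$ is an independent standard Gaussian $(d-n)\times T$ matrix.*

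Theorems 7 and 8 are proved in Appendix D.

## 6 Connection to in-context learning

Put $N_m=R(g_M)-R(\bar g)$, the cost of linearity in the labels. Theorems 2 and 3 give the following comparison.

| Metric | Chosen from | Optimal excess over Bayes |
|---|---|---|
| Same spectrum, shared by all queries | $O$ | $0$ |
| Unrestricted, shared by all queries | $W$ | $N_m$ |
| Same spectrum, one for each query | $W$ | $N_m$ |
| Same spectrum, shared by all queries | $W$ | $N_m+H_m$ |

The third row applies Theorem 2 with a one-dimensional $V$. The extra cost arises only when three restrictions are combined: a fixed spectrum, no access to the labels, and reuse across queries. A learner that caches a rank-$r$ geometry before seeing labels is subject to all three.

## 7 Discussion and limitations

**Two reasons for representability.** With one label, same-spectrum representation follows from convexity and holds for every posterior. For simple spectra and several labels, it depends on the particular direction in which Gaussian data move the posterior mean. It then fails only on a large-deviation event.

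**Scope.** All limits keep the dimension fixed, and the exponential constants in Theorem 6 are not matched. Theorems 2 and 3 cover every spectrum. The decay rate is determined only for simple extreme eigenvalues and for two-level spectra. Other multiplicity patterns are left open. The labels are noiseless and the orientation prior is Haar.

## Appendix A  Proof of the action theorem

### A.1 Reflections

For $B:E\to E^\perp$ put
$$\Phi_B=\begin{pmatrix}I&2B^\top\\0&-I\end{pmatrix}.$$
Every real involution with fixed space $E$ has this form. Block multiplication shows that $Q\Phi_B$ is symmetric if and only if $B=B_Q$. In that case $\Phi_B^\top Q\Phi_B=Q$, and we call $(Q,\Phi_B)$ a *compatible pair*. Orthogonal direct sums of compatible pairs are compatible.

A singular value decomposition of $B$ reduces $\Phi_B$ to blocks $\left(\begin{smallmatrix}1&2\sigma\\0&-1\end{smallmatrix}\right)$ and signs. Consequently:

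- the $k$ largest singular values of $\Phi_B$ are $e^{\gamma_i(B)/2}$;
- the nonzero singular values of $(\Phi_B-\Phi_B^\top)/2$ are those of $B$, each taken twice.

We use (H2) in the following form. Put $\Delta=\operatorname{diag}(e^{\gamma_i/2})$. Then $\gamma$ is the spectrum of some difference $U_+-U_-$ with prescribed eigenvalues $u^\pm$ if and only if
$$A_+=\Delta A_-\Delta \tag{8}$$
for some positive definite $A_\pm$ with eigenvalues $e^{u^\pm}$.

Indeed, (8) gives the factorization $\Delta=A_-^{-1/2}\cdot(A_-^{1/2}\Delta)$, whose factors have singular values $e^{-u^-/2}$ and $e^{u^+/2}$. Conversely, any product with the required singular values can be normalized to $g_1g_2=\Delta$. Then $A_-=(g_1g_1^*)^{-1}$ and $A_+=g_2^*g_2$ satisfy (8).

### A.2 Necessity

We prove a statement that also allows complex $Q$:

> **(N)** If $Q\succ0$ is Hermitian with eigenvalues $e^{\ell'}$, and $\Phi_B^\top Q\Phi_B=Q$, then $(\gamma_i(B))_{i\le k}\in\mathcal P_k(\ell')$.

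Choose orthonormal $k$-frames $L_\pm$ of leading singular vectors, so that $\Phi_BL_+=L_-\Delta$. Then
$$L_+^\top QL_+=\Delta\,(L_-^\top QL_-)\,\Delta .$$
By (8), $(\gamma_i(B))_{i\le k}$ is the spectrum of a real difference $U'_+-U'_-$, where $U'_\pm$ has the log-eigenvalues of $L_\pm^\top QL_\pm$.

By Cauchy interlacing, we may raise the eigenvalues of $U'_+$ to the $k$ largest entries of $\ell'$, and lower those of $U'_-$ to the $k$ smallest. This increases the difference in the semidefinite order and proves (N).

The singular values of $P_VB$ are at most those of $B$. Hence $\gamma(C_Q)\in\mathcal P_k(\ell)$ for every $Q\in\mathcal O$.

### A.3 Sufficiency

We prove the following claim by induction on $p$.

> Let $\Gamma\preceq U_+-U_-$ be real symmetric $p\times p$ matrices, where $\Gamma$ has eigenvalues $2\operatorname{arsinh}\sigma_i\ge0$. Then there is a compatible pair $(Q,\Phi)$ on $\mathbb R^{2p}$ such that $\operatorname{tr}\Phi=0$, $\log Q$ has the eigenvalues of $U_+\oplus U_-$, and the action has singular values $\sigma$.

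For $\sigma=0$, take diagonal matrices. Otherwise let $c\ge1$ be the largest number such that the hypothesis holds for $c\sigma$, with the same spectra of $U_\pm$. Choose matrices realizing it, and let $\mathcal N$ be the kernel of $U_+-U_--\Gamma$. Maximality gives $\mathcal N\ne0$.

*Splitting.* No matrix $[\Omega_+,U_+]-[\Omega_-,U_-]$ with skew $\Omega_\pm$ is positive definite on $\mathcal N$. Otherwise, conjugating $U_\pm$ by $e^{\varepsilon\Omega_\pm}$ would make the inequality strict for small $\varepsilon>0$, contradicting maximality.

By separation, there is a nonzero $F\succeq0$, with range in $\mathcal N$, that is orthogonal to all these commutators. Thus $F$ commutes with $U_+$ and $U_-$. Its range is invariant under $U_\pm$, and $\Gamma=U_+-U_-$ on that range. All three matrices therefore split along it.

*The equality block.* On the range of $F$, choose real $A_\pm$ and $\Delta$ as in (8). With $\sin\varphi=1/c$, put
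$$Q=\begin{pmatrix}A_+&0\\0&A_-\end{pmatrix},\qquad
\Phi=\begin{pmatrix}\cos\varphi\, I&\sin\varphi\,\Delta^{-1}\\ \sin\varphi\,\Delta&-\cos\varphi\, I\end{pmatrix}.$$
Then $\Phi^2=I$ and $\operatorname{tr}\Phi=0$, and $Q\Phi$ is symmetric by (8). The skew part of $\Phi$ has off-diagonal block $\sin\varphi\,(\Delta-\Delta^{-1})/2$, whose entries are the corresponding $\sigma_i$.

*The remaining block.* On the orthogonal complement, the inequality persists when $c\sigma_i$ is reduced to $\sigma_i$. Apply the induction hypothesis and take a direct sum. This proves the claim.

Now let $\gamma(C)\in\mathcal P_k(\ell)$ and apply the claim with $p=k$. Append the $d-2k$ middle eigenvalues to $Q$. Append $n-k$ plus signs and $d-n-k$ minus signs to $\Phi$. An orthogonal conjugation moves the fixed space to $E$. A further conjugation, by orthogonal maps of $E$ and $E^\perp$, makes the action equal to $C$. ∎

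## Appendix B  Proof of the threshold

**Part 1.** Under (4), both $U_\pm$ are scalar, so the body is the ball of radius $t_*$. The eigenvalues of $M$ lie in $[a_d,a_1]$. Theorem 2 and (2), applied to the spectrum of $M$, give $\|C_M\|_{\rm op}\le t_*$. Hence $h=0$.

**Part 2: nonconvexity.** If (4) fails, then $\tau_1>\tau_k$. The body contains every diagonal matrix whose entries are a permutation of $\sinh(\tau_i/2)$, $i\le k$. By strict concavity of $\operatorname{arsinh}$, their average has $\sum\gamma_i>\sum_{i\le k}\tau_i$. It lies outside the body by (2).

**Part 2: a posterior mean outside the body.** We first find a spectrum $\mu$, obtained by averaging entries of $a$, such that $\mathcal P_k(\log\mu)\not\subset\mathcal P_k(\ell)$.

- If $a_1>a_k$, replace the $k$ largest eigenvalues by their mean. The sum of their logarithms strictly increases. The vector $\tau$ formed from $\mu$ then violates the last inequality in (2).
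- If $a_1=a_k$, replace the $k$ smallest eigenvalues by their mean $\bar a<a_{d-k+1}$. The new polytope contains the constant vector with entries $\ell_1-\log\bar a$. In the original polytope $U_+=\ell_1I$, which forces $\gamma_k\le\ell_1-\ell_{d-k+1}$.

Fix $E$ and $V$. By Theorem 2, some $M_*\in\operatorname{conv}\mathcal O$ has $C_{M_*}$ outside the body. The body is closed, so we may take $M_*$ in the relative interior of $\operatorname{conv}\mathcal O$.

The orbit affinely spans its trace hyperplane. Therefore
$$S\mapsto\log\int e^{-\operatorname{tr}S(A-M_*)/2}\,dA$$
is coercive on traceless symmetric matrices. Its minimizer $S_0$ satisfies $M(S_0)=M_*$.

**Part 2: positivity.** Choose $c$ with $S=cI+S_0\succ0$. Take an orthonormal basis $u_1,\dots,u_d$ adapted to the flag $S^{-1/2}E\subset S^{-1/2}(E\oplus V)$. If $\nu\ge d$, assign the vectors
$$S^{1/2}u_1,\dots,S^{1/2}u_d,0,\dots,0$$
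in order to the columns of $X,q,Z$. These data have scatter $S$ and the prescribed subspaces, so $h>0$ there. The function $h$ is continuous wherever $X$ has full rank, and $W$ has a positive density. Hence $H_m>0$.

**Part 2: the exponential lower bound.** Fix $(X_0,q_0)$ giving $E$ and $V$. Since $M(S)=M(S-mI)$, there are $h_0>0$ and a bounded neighbourhood of
$$(X_0,\ q_0,\ S_0-X_0X_0^\top-q_0q_0^\top),$$
both independent of $m$, such that $h\ge h_0$ whenever $(X,q,ZZ^\top-mI)$ lies in that neighbourhood.

Given $A$, the density of $ZZ^\top$ at $U$ is
$$\frac{(\det A)^{m/2}(\det U)^{(m-d-1)/2}e^{-\operatorname{tr}(AU)/2}}{2^{md/2}\,\Gamma_d(m/2)} .$$
By Stirling's formula, this is at least $e^{-Cm}$ for $U=mI+O(1)$, uniformly in $A$. The lower bound follows after enlarging $C$.

**Part 3.** Gaussian conditioning gives $\bar g=q_1^\top w_1+q_2^\top\bar Bw_1$, where $\bar B=\mathbb E[B_A\mid O]$ has norm at most $t_*$. The matrix $P_V\bar Bw_1w_1^\top/\|w_1\|^2$ has rank at most one and norm at most $t_*$. By (2) and Theorem 2 it equals $C_Q$ for some $Q\in\mathcal O$, and then $g_Q=\bar g$. The choice can be made measurably, as in Proposition 1. ∎

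## Appendix C  Drift and the exponential bound

### C.1 Proof of Lemma 4

Invariance under coordinate sign changes makes $M$ diagonal. Parametrize $\mathcal O$ near $\operatorname{diag}(a)$ by $A=e^\Omega\operatorname{diag}(a)e^{-\Omega}$, where $\Omega$ is skew and supported on pairs with $a_i\ne a_j$. Then
$$A_{ii}=a_i+\sum_j(a_j-a_i)\Omega_{ij}^2+O(\|\Omega\|^3),$$
$$\sum_is_iA_{ii}=\sum_is_ia_i+\sum_{i<j}(a_i-a_j)(s_j-s_i)\Omega_{ij}^2+O(\|\Omega\|^3).$$

At $s=1/a$, the arithmetic–geometric mean inequality shows that $\operatorname{diag}(a)$ is the unique minimizer of $\sum_is_iA_{ii}$ on $\mathcal O$. This critical point is nondegenerate. By compactness it remains the unique minimizer for all $s$ near $1/a$, so Laplace's method applies uniformly.

To leading order, the $\Omega_{ij}$ are independent Gaussians with variances $1/\{\nu(a_i-a_j)(s_j-s_i)\}$. Substitution gives the $\nu^{-1}$ term of (5). The $\nu^{-3/2}$ term is the Gaussian mean of an odd polynomial, and vanishes. ∎

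### C.2 Proof of Theorem 5

Let equality hold at $\gamma\in\mathcal P_k(\ell)$. By Appendix A.3 there is a compatible pair $(A,\Phi)$, with $A\in\mathcal O$, whose action has $\gamma$ as its first $k$ parameters. Choose coordinates with $A=\operatorname{diag}(a)$.

Define $f_i=1$ for $i\in\mathsf I$, $f_{d+1-j}=-1$ for $j\in\mathsf J$, and $f_i=0$ otherwise. This is consistent because $k\le d/2$. We must prove $\sum_if_ib_i>0$.

**Variations that preserve the action.** The matrix $\Psi=A^{1/2}\Phi A^{-1/2}$ is a real symmetric involution. For any *complex* Hermitian $G$ commuting with $\Psi$, put
$$A_\varepsilon=A^{1/2}e^{\varepsilon G}A^{1/2}.$$
Then $\Phi^\top A_\varepsilon\Phi=A_\varepsilon$. Write $\lambda_i$ for the decreasing eigenvalues. By (N) and (H1),
$$\phi(\varepsilon):=\sum_if_i\log\lambda_i(A_\varepsilon)\ \ge\ \sum_{i\in\mathsf K}\gamma_i=\phi(0).$$
Hence $\phi'(0)=0$ and $\phi''(0)\ge0$.

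For a simple eigenvalue, second-order perturbation gives
$$\lambda_i(A_\varepsilon)=a_i\Big\{1+\varepsilon G_{ii}+\frac{\varepsilon^2}2(G^2)_{ii}+\varepsilon^2\sum_{j\ne i}\frac{a_j|G_{ij}|^2}{a_i-a_j}\Big\}+O(\varepsilon^3).$$
Taking logarithms, and writing $F=\operatorname{diag}(f)$,
$$\phi'(0)=\operatorname{tr}(FG),\qquad
\phi''(0)=\mathcal Q(G):=\sum_{i:f_i\ne0}f_i\sum_{j\ne i}|G_{ij}|^2\coth\frac{\ell_i-\ell_j}2 .$$

**First variation.** Take $G=F+\Psi F\Psi$, which commutes with $\Psi$. Then $0=\operatorname{tr}(FG)=\|G\|_F^2/2$. Thus $\Psi F=-F\Psi$, that is,
$$(f_i+f_j)\Psi_{ij}=0\qquad\text{for all }i,j. \tag{9}$$
In particular, $\Psi_{ii}=0$ whenever $f_i\ne0$.

**Second variation.** The quadratic form $\mathcal Q$ is nonnegative on the Hermitian commutant of $\Psi$. It is not identically zero there, since (9) gives
$$\mathcal Q(\Psi)=2\sum_{f_i=1,\ f_j=-1}\Psi_{ij}^2\coth\frac{\ell_i-\ell_j}2>0 .$$
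Here $\ell_i>\ell_j$ in every term, and each row of $\Psi$ with $f_i=1$ has its unit mass in columns with $f_j=-1$.

Let $G^0$ be a Gaussian unitary ensemble matrix, normalized by $\mathbb E\,G^0_{ij}\overline{G^0_{uv}}=\delta_{iu}\delta_{jv}$. Put $G=(G^0+\Psi G^0\Psi)/2$. This Gaussian matrix has full support in the commutant, so $\mathbb E\,\mathcal Q(G)>0$. On the other hand,
$$\mathbb E|G_{ij}|^2=\tfrac12(1+\Psi_{ii}\Psi_{jj}),$$
which equals $1/2$ whenever $f_i\ne0$. Therefore
$$\tfrac12\sum_if_ib_i=\mathbb E\,\mathcal Q(G)>0 .\qquad∎$$

Complex variations matter in the last step. Real Gaussian variations would add a term $\Psi_{ij}^2/2$ to the variance and give a weaker inequality.

### C.3 Proof of Theorem 6

Call a triple *attained* if (3) is an equality somewhere on $\mathcal P_k(\ell)$. The attained inequalities alone define $\mathcal P_k(\ell)$ among ordered nonnegative vectors. Indeed, a segment from the polytope to an outside vector of this kind must leave through an attained inequality that its endpoint violates.

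For an attained triple, define $f$ as in C.2 and put
$$v(s)=-\sum_{i:f_i\ne0}\frac{f_i}{a_i}\sum_{j\ne i}\frac1{s_j-s_i}.$$
We have $\sum_if_i=0$ and $a_j/(a_i-a_j)=\{\coth((\ell_i-\ell_j)/2)-1\}/2$. Theorem 5 therefore gives
$$v(1/a)=-\tfrac12\sum_if_ib_i<0 .$$
There are finitely many triples. After decreasing $\eta$, we have $v(s)\le-c_0<0$ for all attained triples whenever $\max_i|s_i-1/a_i|\le\eta$.

Put $\delta=\|S/\nu-A^{-1}\|_{\rm op}$. On the event $\{\delta\le\eta\}$, Weyl's inequality places the increasing eigenvalues $s$ of $S/\nu$ in this neighbourhood. Let $\mu$ be the decreasing eigenvalues of $M$. For large $\nu$, Lemma 4 and rotation equivariance give
$$\sum_if_i(\log\mu_i-\ell_i)=\frac{v(s)}\nu+O(\nu^{-2})<0$$
for every attained triple. By (H1),
$$\mathcal P_k(\log\mu)\subset\mathcal P_k(\ell).$$
Applying Theorem 2 to both spectra shows that $C_M=C_Q$ for some $Q\in\mathcal O$. Hence $h=0$ on this event.

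Gaussian covariance concentration gives $\Pr(\delta>\eta)\le Ce^{-c\nu}$. All the matrices in (1) other than $q$ are uniformly bounded, so $h\le C\|q\|_F^2$. The Cauchy–Schwarz inequality now gives the upper bound on $H_m$. Since $k\ge2$, condition (4) fails, and Theorem 3 gives the lower bound. ∎

## Appendix D  The spiked model

### D.1 Proof of Theorem 7

Condition on $A$. Let $\mathcal F$ be the eigenspace of $A^{-1}$ of dimension $d-\kappa$. Its eigenvalue is $s_*$, and the other eigenvalue is $s_*\pm\lambda$. Define $\delta$ as in C.3. The moments of $\sqrt\nu\,\delta$ are bounded, and $\{\delta>\eta\}$ contributes an exponentially small amount to $H_m$. We work on its complement.

**Splitting of the large cluster.** Let $\widehat{\mathcal F}$ be the spectral subspace of $S$ corresponding to $\mathcal F$. For $i$ in this cluster and each of the $\kappa$ indices $j$ outside it,
$$\frac1{s_j-s_i}=\frac1{s_j-s_*}+\frac{s_i-s_*}{\lambda^2}+O(\delta^2).$$
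Also $P_{\widehat{\mathcal F}}=P_{\mathcal F}+O(\delta)$, which implies
$$P_{\widehat{\mathcal F}}(S/\nu-s_*I)P_{\widehat{\mathcal F}}=P_{\mathcal F}(S/\nu-A^{-1})P_{\mathcal F}+O(\delta^2).$$
Lemma 4 therefore gives
$$M=M^0-\frac{\kappa}{\nu\lambda^2}P_{\mathcal F}(S/\nu-A^{-1})P_{\mathcal F}+O(\delta^2/\nu+\nu^{-2}), \tag{10}$$
where $M^0$ is scalar on $\widehat{\mathcal F}$ and agrees with $M$ on its orthogonal complement. Thus $M^0$ is a scalar matrix plus a matrix of rank at most $\kappa$, and $M^0\to A$ in probability.

By the central limit theorem,
$$\nu^{3/2}(M-M^0)\Rightarrow\frac{\kappa s_*}{\lambda^2}\,G_{\mathcal F},$$
where $G_{\mathcal F}$ is a Gaussian orthogonal ensemble matrix on $\mathcal F$ with off-diagonal variance one. The convergence is joint with $(X,q)$, and the limit is independent of them.

**Reduction to a rank constraint.** Put
$$D=q_2^\top M_{21}M_{11}^{-1/2},\qquad D^0=q_2^\top M^0_{21}M_{11}^{-1/2},\qquad D^\infty=q_2^\top A_{21}A_{11}^{-1/2}.$$
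The matrix $D^0$ has rank at most $\kappa$. It converges to $D^\infty$, which has rank exactly $\kappa$ almost surely.

Almost surely $\|B_A\|_{\rm op}<t_*$, because equality requires $\Pi_{11}$ to have one particular eigenvalue in $(0,1)$. Hence, with probability tending to one, the best rank-$\kappa$ approximation of $D$ corresponds to an action in (7). On that event $dT\,h$ is the squared distance from $D$ to the matrices of rank $\kappa$.

These matrices form a smooth manifold near $D^\infty$. Its normal projection at that point is $U\mapsto P_{\rm coker}UP_{\ker}$, where the kernel and cokernel are those of $D^\infty$. Consequently
$$\nu^3dT\,h-\big\|P_{\rm coker}\,\nu^{3/2}(D-D^0)\,P_{\ker}\big\|_F^2\longrightarrow0 \tag{11}$$
in probability.

**The Gaussian moment.** Almost surely the kernel is $E\cap\mathcal F$, of dimension $n-\kappa$. On this space $A_{11}^{-1/2}=s_*^{1/2}I$.

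Split $q_2=q'+q''$ along $E^\perp\cap\mathcal F$, of dimension $d-n-\kappa$, and its $\kappa$-dimensional complement in $E^\perp$. The first space consists of eigenvectors of $A^{-1}$. Given $X$, the two parts are therefore independent, and $q'$ has independent $N(0,s_*)$ entries. The cokernel is $\ker q''\subset\mathbb R^T$, of dimension $T-\kappa$.

The spaces $E\cap\mathcal F$ and $E^\perp\cap\mathcal F$ are orthogonal, so the block of $G_{\mathcal F}$ between them has independent standard Gaussian entries. The limit of the squared norm in (11) thus has expectation
$$\frac{\kappa^2s_*^2}{\lambda^4}\cdot s_*\cdot s_*\,(T-\kappa)(d-n-\kappa)(n-\kappa).$$

**Convergence of expectations.** As in Appendix B, $\|C_M\|_{\rm op}\le t_*$. Its rank-$\kappa$ singular value truncation therefore belongs to (7). That truncation is at least as close to $C_M$ as $P_VM^0_{21}M_{11}^{-1}$ is. By (10),
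$$h\le C\|q\|_F^2\,\|M-M^0\|_F^2\le C\|q\|_F^2\,(\delta/\nu+\nu^{-2})^2 .$$
Hence $\nu^3h$ has bounded second moments. Expectations converge, and $\nu/m\to1$ completes the proof. ∎

### D.2 Proof of Theorem 8

Write $M=I-\alpha M_W$, where $M_W=\mathbb E[\Pi\mid W]$. The posterior density of $\Pi$ is proportional to $\exp\{\alpha\operatorname{tr}\Pi(S-\nu I)/2\}$.

Given $\Pi$, the matrix $(S-\nu I)/\sqrt\nu$ has mean $\sqrt\nu\lambda\Pi\to\sqrt\rho\,\Pi$. By the central limit theorem, its fluctuation converges to $G$. The finitely many columns of $(X,q)$ contribute negligibly, and converge to independent standard Gaussians. Continuity of the posterior mean gives $M_W\Rightarrow M_\rho$, independent of the limit of $(X,q)$.

Uniformly in the data,
$$B_M=-\alpha(M_W)_{21}+O(\alpha^2),\qquad M_{11}=I+O(\alpha),$$
and $t_*/\alpha\to1/2$. Equations (1) and (7) show that $h/\lambda^2$ converges in distribution to the displayed minimum divided by $dT$. Rotation invariance allows $E$ to be fixed. The bound $h/\lambda^2\le C\|q\|_F^2$ gives convergence of expectations.

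For positivity, $Y$ has full support. By the mean-map argument in Appendix B, the support of $M_\rho$ is the whole convex hull of the rank-$r$ projectors. This hull contains $rI/d$ plus any sufficiently small traceless symmetric matrix. Choose that matrix to have an off-diagonal block of rank $\min(n,d-n)$.

For this choice and generic $\zeta$, the matrix $\zeta^\top(M_\rho)_{21}$ has rank $k>\kappa$. The same holds on a neighbourhood, which has positive probability. The minimum is strictly positive there. ∎
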